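# Complexity of the optimal connecting tree problem for flow matrices of rank one

Claude

*Autonomous unpublished manuscript*

**Abstract.** A connecting tree with given vertex degrees is optimal if it has the least flow-weighted sum of distances. Flow matrices of rank one are regarded as the tractable case of this problem, and a semidefinite lower bound for general flows rests on them. However, the Huffman algorithm that solves this case needs vertex weights to be monotone in degrees. Without this assumption the rank-one problem is shown to be strongly NP-hard. With weights written in binary, it is NP-hard for every fixed pair of distinct internal degrees, and in particular for maximum degree three. On the other hand, a polynomial-time approximation scheme is constructed for all non-negative rank-one flows and all degree sequences. The scheme removes the monotonicity constraint from the lower bound at the price of a factor $1+\varepsilon$ in its main term. It also gives a $(2+\varepsilon)$-approximation for flow matrices with one positive eigenvalue.

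*Keywords:* optimal communication network, weighted Wiener index, Huffman tree, NP-hardness, approximation scheme.

*Math Subject Classification:* 05C05, 05C12, 68Q17, 68W25, 90C35.

## 1 Introduction

Let $V=\{1,\dots,n\}$, $n\ge3$, be a set of terminals, and let $\mathcal T(d)$ be the set of trees on $V$ in which every terminal $v$ has a prescribed degree $d_v$. Given a symmetric non-negative *flow matrix* $A=(a_{uv})$, the *optimal connecting tree problem* is to minimize
$$C_A(T):=\sum_{\{u,v\}\subset V}a_{uv}\,d_T(u,v)$$
over $T\in\mathcal T(d)$, where $d_T(u,v)$ is the distance in $T$.

If $A=\mu\mu^\top$ for a non-negative *weight sequence* $\mu$, the cost is the *weighted Wiener index* $WI_\mu(T)$. Goubko [7] minimized this index with a generalized Huffman algorithm. Goubko and Kuznetsov [9] then bounded the cost of an arbitrary flow matrix from below by approximating it with a rank-one matrix, and built two heuristics on the same idea.

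The theorem of [7] assumes that, among internal vertices, a larger degree never comes with a smaller weight. In [9] this assumption becomes a constraint on the approximating matrix, and one of the heuristics disregards it. It is not innocent: a switch has many ports and little traffic of its own, while a server has few ports and much traffic.

This article asks whether rank one by itself makes the problem tractable. The answer is negative for exact solutions (unless P = NP) and positive for approximate ones.

1. Minimizing $WI_\mu$ over $\mathcal T(d)$ is strongly NP-hard (Theorem 2).
2. If the internal degrees are taken from a fixed set and weights are written in binary, the problem is polynomial for a one-element set and NP-hard for every larger set (Theorem 3).
3. For all non-negative weights and all degree sequences, a $(1+\varepsilon)$-optimal tree can be found in $n^{O(1/\varepsilon^2)}$ arithmetic operations (Theorem 4). By the first result, the time cannot be made polynomial in $1/\varepsilon$ unless P = NP.
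4. There are rank-one flows for which the bound of [9] is non-positive for every choice of monotone weights (Theorem 5). Without monotonicity, the bound is within a factor 2 of the optimum for every flow matrix with one positive eigenvalue (Theorem 6).

## 2 Literature

### 2.1 Communication trees

Without degree constraints, the optimal connecting tree is found in polynomial time [10]. With a prescribed degree sequence the problem is NP-hard by a reduction from graph bisection, as shown by Veremyev and Goubko [16]. They single out product flows as the case solved by the Huffman algorithm; our results show that monotonicity cannot be omitted from this statement.

The design of binary trees is also NP-hard [1], even when the flow graph is itself a tree [12], a case for which an approximation scheme is known [18]. These hardness results do not concern matrices of rank one. Wu, Chao and Tang [19] gave an approximation scheme for product flows in a different model, with edge lengths and without degree constraints.

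### 2.2 Wiener index

The Wiener index of vertex-weighted graphs was introduced in [13]. For unit weights and given degrees it is minimized by the greedy tree [17, 20] and can be maximized in polynomial time [2]. For general weights, maximization is NP-hard by a reduction from the partition problem [8].

That reduction does not apply to minimization. The index is a concave function of subtree weights, so balancing them is not rewarded. The closest work to ours is [7], which solves the monotone case and gives an example where the Huffman tree is not optimal for non-monotone weights. We know of no earlier hardness result or approximation scheme for the non-monotone case. The comparison of sums of the lightest subtrees in our Appendix follows the majorization method of [7, 20].

### 2.3 Prefix codes

Huffman coding with unequal letter costs is another extension in which the greedy algorithm fails. Our dynamic program borrows from Golin and Rote [6] the idea of sweeping a tree by depth while counting the edges that cross the current depth. Golin, Mathieu and Young [5] obtained an approximation scheme by treating the top levels of the tree exactly and the deep levels approximately, and we do the same. The new difficulty is that each weight comes with its own degree, so the vertices have no natural order.

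## 3 Weighted Wiener index

A sequence $d$ of positive integers is *generating* if $\sum_v d_v=2(n-1)$, which holds exactly when $\mathcal T(d)\neq\emptyset$. Vertices of degree one are *pendent*, and the others are *internal*. We write $\mu(U):=\sum_{v\in U}\mu_v$ and $WI^*_\mu:=\min_{T\in\mathcal T(d)}WI_\mu(T)$.

When a root $\rho$ is chosen, it has $c_\rho:=d_\rho$ children, and any other vertex $v$ has $c_v:=d_v-1$ children. Let $s(v)$ be the weight of the subtree formed by $v$ and its descendants. Counting the flow through each edge gives
$$WI_\mu(T)=\sum_{v\ne\rho}s(v)\bigl(\mu(V)-s(v)\bigr)=\mu(V)\sum_v\mu_v d_T(\rho,v)-Q(T),\tag{1}$$
where $Q(T):=\sum_{v\neq\rho}s(v)^2$.

**Definition 1.** Weights $\mu$ are *monotone* in degrees $d$ if $1<d_u<d_v$ implies $\mu_u\le\mu_v$.

The *generalized Huffman algorithm* starts with the pendent vertices as the available subtrees. It takes an unused internal vertex $v$ of least weight, preferring a smaller degree in case of a tie. It attaches the $d_v-1$ lightest available subtrees to $v$ and makes the result available. The last internal vertex receives all remaining subtrees.

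**Theorem 1** [7]. *If $\mu$ is monotone in $d$ and pendent vertices have positive weights, the generalized Huffman algorithm minimizes $WI_\mu$ over $\mathcal T(d)$.*

**Note 1.** Zero weights are handled by adding a sufficiently small constant to all weights.

The *decision problem* asks whether $WI^*_\mu\le B$ for given $d$, non-negative integer weights $\mu$ and an integer $B$. It clearly belongs to NP.

## 4 Hardness of rank-one flows

### 4.1 Layered trees

Both reductions fix the depth of every vertex and leave only a linear objective. Let $V\setminus\{\rho\}$ be split into *layers* $L_0,\dots,L_h$, numbered from the bottom, such that $L_0$ consists of pendent vertices and
$$|L_h|=c_\rho,\qquad |L_{t-1}|=\sum_{v\in L_t}c_v\quad(1\le t\le h).$$
Then $d$ is generating. A tree is *layered* if each $L_t$ is the set of vertices at distance $h+1-t$ from $\rho$. A layer is *dominant* if each of its weights exceeds $n$ times the total weight of the lower layers.

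The vertices of one layer $L_g$, $g\ge1$, are called *hubs* and are numbered $1,\dots,m$. In a layered tree the proper descendants of hub $i$ form *bin $i$*, whose weight is denoted by $\sigma_i$.

**Lemma 1.** *Let the layers below $L_g$ have integer weights and be dominant, and let each layer above $L_g$ consist of vertices of equal degree. From the degrees above $L_g$ one can compute integers $z_1<\dots<z_m$ with the following property. Given an integer $J$, one can compute in polynomial time integer weights of the remaining vertices and an integer $B$ such that $WI^*_\mu\le B$ if and only if some layered tree has $\sum_i z_i\sigma_i\ge J$.*

*If $g=h$, then $z_i=i$, and the new weights are bounded by a polynomial in $n$ and the given weights.*

*Proof.* Let $\sigma$ be the total weight below $L_g$, and put $H:=3n^3\sigma^2$. Give hub $i$ the weight $Hi$. Give the vertices of each higher layer a common weight that makes the layer dominant. Finally, let $\mu_\rho:=n\,\mu(V\setminus\{\rho\})^2+1$, so that $0\le Q(T)<\mu(V)$ for every tree.

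Suppose that $T$ is not layered, and let $L_t$ be the highest layer that differs from the set of vertices at distance $h+1-t$. These two sets have equal size. Hence some vertex of $L_t$ is deeper than in a layered tree, and none is higher. A vertex of a lower layer rises by less than $n$. By dominance, $\sum_v\mu_vd_T(\rho,v)$ exceeds its value on layered trees by at least one. So, by (1), the optimal trees are the layered trees that maximize $Q$.

For $v\in L_t$, $t\ge g$, let $I(v)$ be the sum of the numbers of the hubs in the subtree of $v$, and let $\sigma(v)$ be the total weight of their bins. Then $s(v)$ equals $HI(v)+\sigma(v)$ plus a constant depending only on $t$. The sum of $HI(v)+\sigma(v)$ over a layer does not depend on the tree. Therefore
$$Q(T)=Q_0+H^2\sum_v I(v)^2+2H\sum_v I(v)\sigma(v)+r(T),\qquad 0\le r(T)\le n\sigma^2,$$
where $Q_0$ is a computable constant and the sums run over $L_g\cup\dots\cup L_h$. Since $H>2nm^2\sigma+n\sigma^2$, an optimal tree maximizes the first sum and, subject to this, the second one.

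Each of these layers divides the hubs into groups of equal size. If $I(v)\ge I(v')$ and the group of $v$ contains a smaller number than some number in the group of $v'$, exchanging the two increases $I(v)^2+I(v')^2$. So the sum of squares in a layer is largest exactly when its groups are intervals. This can be achieved in all layers at once, independently of the contents of the bins.

The second sum then equals $\sum_iz_i\sigma_i$, where $z_i$ adds up, over these layers, the value of $I$ for the interval containing $i$. Each term is non-decreasing in $i$, and the term of $L_g$ equals $i$. Thus $z_1<\dots<z_m$, and
$$WI^*_\mu=B_0-2H\max\sum_iz_i\sigma_i-r$$
with a computable $B_0$ and $0\le r<H$. Take $B:=B_0-2HJ$. ∎

### 4.2 Small weights

Consider a simple graph on the vertices $1,\dots,m$. A set of its edges is a *page* if it has no two edges $\{p,q\}$ and $\{p',q'\}$ with $p<p'<q<q'$. An orientation is *balanced* if the in-degree and the out-degree of each vertex are congruent modulo 3. Equivalently, the in-degree of $i$ is congruent to $2\deg(i)$.

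**Lemma 2.** *It is NP-hard to decide whether a graph, given with a partition of its edges into two pages, has a balanced orientation.*

*Proof.* Deciding whether a connected planar graph is 3-colourable is NP-hard [4]. Such a graph is 3-colourable if and only if its plane dual has a nowhere-zero $\mathbb Z_3$-flow [15]. After reversing the edges with flow 2, such a flow is a balanced orientation. Subdividing edges does not affect the existence of one, so the dual can be made simple.

In polynomial time, a planar graph can be subdivided and extended to a plane graph with a known Hamiltonian cycle [11]. Number the vertices of the subdivision along this cycle. Its edges inside or on the cycle form one page, and the remaining edges form the other. ∎

**Theorem 2.** *The decision problem is NP-complete even when all weights are positive integers bounded by a polynomial in $n$.*

*Proof.* Take a graph from Lemma 2 with $k\ge1$ edges, and call its pages $E_1$ and $E_3$. We build layers $L_0,\dots,L_3$ and a top layer $L_4$ of $m$ hubs, so that $z_i=i$. Each edge will be a vertex that prefers the two bins corresponding to its ends.

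*Step 1: quadratic functions.* For an edge $e=\{p,q\}$ put $\varphi_e(i):=(i-p)(q-i)$. Let $N(e)$ be the set of other edges of its page whose intervals contain the interval of $e$. With $\gamma:=6k+8$, define for $t\in\{1,3\}$ and $e\in E_t$
$$f_t(i):=\gamma i^2+6\sum_{e'\in E_t}\max(\varphi_{e'}(i),0),\qquad f_e(i):=\gamma i^2+6\sum_{e'\in N(e)}\varphi_{e'}(i)+3\varphi_e(i).$$
Then
$$f_t-f_e=3|\varphi_e|+6\sum_{e'\in N(e)}\max(-\varphi_{e'},0)+6\sum_{e'\in E_t\setminus(N(e)\cup\{e\})}\max(\varphi_{e'},0).$$
If an end of $e$ lies strictly inside the interval of an edge $e'$ of the same page, then $e'\in N(e)$. Hence $f_t\ge f_e$, with equality exactly at the two ends of $e$.

Write $f_e(i)=c_ei^2+w_ei+\mathrm{const}$. The leading coefficient $c_e=\gamma-6|N(e)|-3$ satisfies $c_e\ge11$ and $c_e\equiv2\pmod 3$.

Each function $i^2+\max(\varphi_{e}(i),0)$ is convex, being the maximum of $i^2$ and a linear function. So $f_t(i)-i^2$ is strictly convex. Put $\kappa:=5\max_{1\le i\le m} f_1(i)$. The second differences of $f_1$ on $\{1,\dots,m\}$ are at most $2\kappa/5$. Hence $\kappa i^2-f_1(i)$ and $\kappa i^2-4f_1(i)$ are strictly convex on this set.

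*Step 2: prices and weights.* For a large integer $M$ define the *prices*
$$y_0(i):=i^2+Mi,\qquad y_1(i):=f_1(i)+M^2i,$$
$$y_2(i):=\kappa i^2+M^3i,\qquad y_3(i):=\kappa f_3(i)+M^4i.$$
The *gain* of a vertex $v\in L_t$, $t\le3$, in bin $i$ is
$$u_v(i):=\mu_vi+c_vy_{t-1}(i)-y_t(i),$$
where the middle term is absent for $t=0$. The bins that maximize the gain are the *favourite* bins of $v$. We use three kinds of vertices.

- A *pendent vertex for bin $j$* lies in $L_0$ and has weight $M+2j$. Its gain is $2ji-i^2$, so its only favourite bin is $j$.
- The *edge vertex* of $e\in E_t$ lies in $L_t$, has $c_e$ children and has weight $M^{t+1}-c_eM^t+K_tw_e$, where $K_1:=1$ and $K_3:=\kappa$. Its gain is $K_t(f_e-f_t)+\mathrm{const}$, so its favourite bins are the two ends of $e$.
- A *filler of type $(t,c)$ at position $j<m$* lies in $L_t$ and has $c$ children. The types are $(1,1)$, $(2,1)$, $(3,1)$ and $(2,4)$. For each of them $\psi:=y_t-cy_{t-1}$ is strictly convex by Step 1. The filler has weight $\psi(j+1)-\psi(j)$, so its favourite bins are $j$ and $j+1$.

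*Step 3: numbers of vertices.* Put $X:=\sum_e(c_e-1)$, so that $X\equiv k\pmod3$ and $X\ge10k$. Put $r_i:=2\deg(i)$ for $i\ge2$ and $r_1:=X-\sum_{i\ge2}r_i$. Then $r_1\ge0$ and $r_1\equiv2\deg(1)\pmod 3$. Let $\omega_1=\omega_m:=1$, and let $\omega_i:=2$ for the other $i$.

Take $2X$ fillers of type $(2,4)$ at each position. These fillers and the edge vertices will be called *branching*. The sum of $c_v-1$ over the branching vertices is $Y:=X+6(m-1)X$. Put $R:=2Y$, and give hub $i$ exactly $\omega_iR$ children.

For $t=3,2,1$ in turn, take $2R$ fillers of type $(t,1)$ at each position $j\ge2$. At position 1 take as many as are needed for $L_t$ to have the required size. This number differs from $2R$ by at most $Y$.

Finally, take $\ell_i:=\omega_i(R+3X)+r_i$ pendent vertices for bin $i$. Their total is $2(m-1)R+Y$, which is the required size of $L_0$.

The number $n$ is polynomial in $m$ and $k$ and does not depend on $M$. The weights in $L_t$ differ from $M^{t+1}$ by at most $M^t$ times a polynomial in $m$ and $k$. So a polynomially large $M$ makes $L_0,\dots,L_3$ dominant.

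*Step 4: the objective.* In a layered tree let $i(v)$ be the bin of $v$. A price subtracted from the gain of a vertex in $L_0\cup L_1\cup L_2$ is added to the gain of its parent. Therefore
$$\sum_i i\sigma_i=\sum_vu_v(i(v))+\sum_i\omega_iR\,y_3(i)\ \le\ J:=\sum_v\max_iu_v(i)+\sum_i\omega_iR\,y_3(i).$$
Equality holds if and only if every vertex is in a favourite bin. By Lemma 1, it remains to prove that such a tree exists if and only if the graph has a balanced orientation.

Suppose that the tree exists. Direct each edge towards the bin of its edge vertex. Let $x_i$ be the sum of $c_e-1$ over the edges directed to $i$; it is congruent to the in-degree of $i$ modulo 3. The number of pendent vertices in bin $i$ equals $\omega_iR$ plus the sum of $c_v-1$ over its internal vertices. Hence $\ell_i\equiv\omega_iR+x_i$, that is, $x_i\equiv r_i\equiv2\deg(i)\pmod3$. The orientation is balanced.

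For the converse we use an observation. Suppose that each position supplies about $2\Lambda$ items, that bin $i$ demands about $\omega_i\Lambda$ items, and that total supply equals total demand. If the absolute deviations of all these numbers sum to at most $\Lambda$, the demands can be met by sending each item from its position $j$ to bin $j$ or $j+1$. Indeed, position $j$ must send to bin $j$ the demand of bins $1,\dots,j$ less the supply of positions $1,\dots,j-1$. Without deviations this number is $\Lambda$, so with them it stays between zero and the supply of position $j$.

Now take a balanced orientation and put each edge vertex in the bin of its head. Then $x_i\equiv r_i\pmod 3$. By the observation with $\Lambda=X$, we can put $\omega_iX+(r_i-x_i)/3$ fillers of type $(2,4)$ in bin $i$, since the deviations sum to at most $2X/3$.

For $t=3,2,1$, fill the remaining places of $L_t$ with fillers of type $(t,1)$. The demand of bin $i$ is $\omega_iR$, plus the sum of $c_v-1$ over its branching vertices above $L_t$, less the number of its branching vertices in $L_t$. The deviations of the demands sum to at most $Y$, and the supply deviates by at most $Y$. So the observation applies with $\Lambda=R$.

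Bin $i$ now has $\omega_iR+x_i+3\omega_iX+(r_i-x_i)=\ell_i$ places in $L_0$, and its own pendent vertices fill them. ∎

**Note 2.** The objective is an integer bounded by a polynomial in $n$ and the weights. So Theorem 2 excludes a fully polynomial approximation scheme unless P = NP.

### 4.3 Small degrees

If all internal vertices have the same degree, every weight sequence is monotone. This is the only restriction on the set of degrees that helps.

**Theorem 3.** *Fix a non-empty set $D$ of integers greater than one, and consider instances whose internal degrees belong to $D$ and whose weights are written in binary. If $|D|=1$, the decision problem is solvable in polynomial time. Otherwise it is NP-complete.*

The first statement follows from Theorem 1 and Note 1. The second is proved in the Appendix.

For $D=\{2,3\}$ the mechanism is as follows. Suppose that subtrees of weights $x_1<\dots<x_j$ are to be attached to one vertex of degree 3 and weight $\beta$, and to vertices of degree 2 and weights $\beta+x_2,\dots,\beta+x_{j-1}$. Let the vertex of degree 3 take any two consecutive subtrees, and match the others in increasing order. Whichever pair is taken, the new subtrees have weights $\beta+x_i+x_{i+1}$, $1\le i<j$. Thus every layer offers a free choice, and a perturbation of the weights makes these choices encode an exact cover problem.

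## 5 Approximation scheme

### 5.1 Schedules

Normalize the weights so that $\mu(V)=1$; the case of zero total weight is trivial. Fix a root $\rho$ and an integer $q\ge1$. The *grid* is the set of non-negative multiples of $1/q$.

**Definition 2.** A *schedule* assigns to each $v\ne\rho$ an interval $[a_v,b_v)$ with ends on the grid and length $l_v\in(0,1]$. Vertex $v$ is *finished* at time $\tau$ if $b_v\le\tau$. The schedule is *feasible* if, for every $\tau\ge0$,
$$|\{v:a_v\le\tau<b_v\}|\le c_\rho+\sum_{v:\,b_v\le\tau}(d_v-2).\tag{2}$$
Its *cost* is $\sum_{v\ne\rho}\bigl(\mu_vb_v+(1-l_v)^2/4\bigr)$.

A tree with chosen lengths $l_v$ *induces* a schedule, in which each vertex starts when its parent finishes and the children of $\rho$ start at time zero. This schedule satisfies (2) with equality. Its cost is
$$\sum_{v\ne\rho}\Bigl(l_vs(v)+\frac{(1-l_v)^2}4\Bigr)=WI_\mu(T)+\sum_{v\ne\rho}\Bigl(s(v)-\frac{1-l_v}2\Bigr)^2.\tag{3}$$
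In other words, the length $l_v$ selects a tangent to the concave function $s(1-s)$.

**Lemma 3.** *(a) From a feasible schedule one can build in polynomial time a tree $T\in\mathcal T(d)$ whose induced schedule, with the same lengths, costs no more. In particular, $WI_\mu(T)$ is at most the cost of the given schedule.*

*(b) For some root there is a feasible schedule of cost at most $(1+1/q)WI^*_\mu$.*

*Proof.* (a) Let the root offer $c_\rho$ places at time zero, and let every other vertex $v$ offer $c_v$ places at time $b_v$. There are $n-1$ places in total. Inequality (2) says that the number of vertices started by time $\tau$ does not exceed the number of places offered by then.

Give the $i$-th earliest place to the vertex with the $i$-th earliest start. Every parent then finishes no later than its child starts, so there are no cycles. All places are used, so we obtain a tree in $\mathcal T(d)$. In its induced schedule no vertex finishes later than before. The last claim follows from (3).

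(b) Root an optimal tree at a weighted centroid, so that $s(v)\le1/2$ for all $v\ne\rho$. Choose $l_v$ so that $(1-l_v)/2$ is as large as possible without exceeding $s(v)$. The difference is at most $\min(s(v),1/(2q))$, so its square is at most $s(v)(1-s(v))/q$. Apply (1) and (3). ∎

### 5.2 Regular schedules

Let $C$ be the least cost of a feasible schedule for the root $\rho$. Given a threshold $\theta$, an internal vertex $v\ne\rho$ is *light* if $\mu_v\le\theta$ and *heavy* otherwise. Let $W$ be the set of light vertices.

**Lemma 4.** *There are a threshold $\theta\in\{-1,\mu_1,\dots,\mu_n\}$ and a feasible schedule of cost $C$ such that all vertices finish by time $n$, all heavy vertices finish by time $2q+1$, and $\mu(W)\le5C/q$.*

*Proof.* By Lemma 3(a), some schedule of cost $C$ is induced by a tree, and it ends by time $n$. If no internal vertex finishes after $2q+1$, take $\theta=-1$. Otherwise let $v$ be an internal vertex of largest weight with $b_v>2q+1$, and put $\theta:=\mu_v$. It remains to bound $\mu(W)$.

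Let $u\ne\rho$ be any vertex with $b_u\le q$. It does not lie in the subtree of $v$. Replace $v$ by one of its children, and insert $v$, together with its other children, into the edge between $u$ and its parent. Set $l_v:=1$. All degrees are preserved.

Vertex $v$ now finishes by time $q+1$, and its term $(1-l_v)^2/4$ vanishes. Only vertices of the old subtree of $u$ can be delayed, each by at most one. So the cost changes by at most $s(u)-q\theta$, and optimality gives $s(u)\ge q\theta$.

For $0\le s\le1$ we have $ls+(1-l)^2/4\ge s(1+l)^2/4\ge s/4$. By (3), $\sum_{u\ne\rho}s(u)\le4C$. Hence the light vertices finished at time $q$ weigh at most $4C/q$ in total. The vertices that finish later weigh at most $C/q$. ∎

We order the light vertices in two ways. The *degree list* is sorted by non-increasing degree and, within a degree, by non-increasing weight. The *weight list* is sorted by non-increasing weight. Remaining ties are broken in a fixed way. The pendent vertices other than $\rho$ form a third list, also sorted by non-increasing weight.

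**Definition 3.** A *corner* is the union of an initial segment of the degree list and an initial segment of the weight list. A schedule is *regular* for $\theta$ if it ends by time $n$, the heavy vertices finish by time $2q+1$, and at every time

- the finished light vertices form a corner, and
- the finished pendent vertices form an initial segment of their list.

There are at most $(n+1)^2$ corners, and a union of corners is a corner. The next lemma is the main step. It rests on the fact that a vertex of larger degree creates a spare place for the vertex it displaces.

**Lemma 5.** *For some $\theta\in\{-1,\mu_1,\dots,\mu_n\}$ there is a feasible regular schedule of cost at most $(1+10/q)C$.*

*Proof.* Take the threshold and the schedule from Lemma 4. Among the pendent vertices, and among the light vertices of each fixed degree, permute the intervals so that the vertices finish in list order. This preserves (2) and does not increase the cost.

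Let $F(\tau)$ be the set of light vertices finished at time $\tau$. Let $D(\tau)$ consist of the first $|F(\tau)|$ vertices of the degree list. A vertex of $D(\tau)\setminus F(\tau)$ precedes every vertex of $F(\tau)\setminus D(\tau)$ in this list. Their degrees cannot be equal, because vertices of equal degree finish in list order. Therefore
$$\sum_{v\in D(\tau)}(d_v-2)\ge\sum_{v\in F(\tau)}(d_v-2)+|F(\tau)\setminus D(\tau)|.\tag{4}$$

We reschedule the light vertices by making two kinds of offers.

1. The $i$-th vertex of the degree list is offered the interval of the light vertex that finishes $i$-th.
2. For each integer $k\ge0$, put $m_k:=|F(k)\setminus D(k+1)|$. Let $Y_k$ consist of the first $m_k$ vertices of the weight list outside $D(k+1)$. These vertices are offered $[k,k+1)$.

Each light vertex accepts an offer that ends earliest. The set of light vertices finished at time $\tau$ becomes
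$$F'(\tau)=D(\tau)\cup\bigcup_{k+1\le\tau}Y_k.$$
Each $D(k+1)\cup Y_k$ is a corner, and $D(k+1)\subset D(\tau)$ for $k+1\le\tau$. So $F'(\tau)$ is a corner, and the new schedule is regular.

To check feasibility, let $k\le\tau<k+1$. The left side of (2) has grown by at most $m_k$. We have $F'(\tau)\supset D(\tau)$, and light vertices have $d_v\ge2$. So, by (4), the right side has grown by at least $|F(\tau)\setminus D(\tau)|$. This is at least $m_k$, since $F(k)\subset F(\tau)$ and $D(\tau)\subset D(k+1)$.

The sum of the terms $(1-l_v)^2/4$ has not grown, because each old interval is used at most once and the new intervals have length one. By the choice of $Y_k$,
$$\mu(F'(k+1))\ge\mu(D(k+1))+\mu(Y_k)\ge\mu(F(k)).$$
Taking $k=\lceil\tau\rceil$ gives $\mu(F'(\tau+2))\ge\mu(F(\tau))$ for all $\tau\ge0$. Since
$$\sum_{v\in W}\mu_vb_v=\int_0^\infty\mu(W\setminus F(\tau))\,d\tau,$$
and likewise for $F'$, the cost has grown by at most $2\mu(W)\le10C/q$. ∎

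### 5.3 Calculation of the tree

**Lemma 6.** *For given $\rho$ and $\theta$, a cheapest feasible regular schedule, if one exists, can be found in $n^{O(q^2)}$ operations.*

*Proof.* There are $q(2q+1)$ positive grid times up to $2q+1$. A *profile* records, for each of them, the number of heavy vertices that finish then and the sum of their values $d_v-2$. These are integers between 0 and $n$, so there are $n^{O(q^2)}$ profiles.

Process the heavy vertices one at a time, keeping a table indexed by profiles. This gives, for each attainable profile, finishing times that minimize $\sum\mu_vb_v$ over the heavy vertices. The rest of the problem depends on the heavy vertices only through the profile.

Fix a profile. A *state* at grid time $\tau$ consists of

- the corner of finished light vertices,
- the number of finished pendent vertices, and
- numbers $r_1,\dots,r_q\le n$, where $r_j$ counts the intervals that contain $\tau$ and end at $\tau+j/q$.

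The state and the profile determine both sides of (2). We keep only the states that satisfy it.

A step to time $\tau+1/q$ extends the corner and the pendent segment. Together with the heavy vertices prescribed by the profile, exactly $r_1$ vertices must finish. The step then shifts the numbers $r_j$ and opens any number of new intervals of each length. It pays $\tau+1/q$ times the weight of the newly finished light and pendent vertices, and $(1-l)^2/4$ for each new interval of length $l$. Intervals opened at time zero are paid for in the same way.

Consider paths from a state at time zero with nothing finished to the state at time $n$ with everything finished and no open interval. Every feasible regular schedule with this profile gives such a path. Conversely, a path gives such a schedule: hand the intervals ending at each time to the vertices finishing then, in any order. The cost of the schedule is the length of the path plus $\sum\mu_vb_v$ over the heavy vertices.

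There are $n^{O(q)}$ states. A shortest path computation for each profile completes the proof. ∎

**Listing 1.** Build a nearly optimal tree for weights $\mu$ and degrees $d$.

```
function ApproximateTree(mu, d, eps)
    q := ceil(21/eps); scale mu to total weight 1
    for each root rho and each theta in {-1, mu_1, ..., mu_n}
        find a cheapest feasible regular schedule      (Lemma 6)
    convert the cheapest schedule found into a tree    (Lemma 3(a))
    return this tree
```

**Theorem 4.** *For any non-negative rational weights $\mu$, any generating sequence $d$ and any $\varepsilon\in(0,1]$, Listing 1 returns a tree $T\in\mathcal T(d)$ with $WI_\mu(T)\le(1+\varepsilon)WI^*_\mu$. It uses $n^{O(1/\varepsilon^2)}$ arithmetic operations on numbers of polynomial length.*

*Proof.* By Lemmas 3 and 5, the ratio is at most $(1+1/q)(1+10/q)\le1+21/q$. The running time follows from Lemma 6. ∎

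## 6 Lower bound without monotonicity

We first recall the bound of [9]. Let $\mathrm{cut}_A(U):=\sum_{u\in U,v\notin U}a_{uv}$, and write $\mathrm{cut}_\mu$ when $A=\mu\mu^\top$. Call a pair $\alpha\in\mathbb R^n$, $\mu\in\mathbb R^n_+$ *admissible* if
$$S:=\mathrm{diag}(\alpha)+\mu\mu^\top-A$$
is positive semidefinite, and put $\pi:=\mathbf 1^\top S\mathbf 1/4$. If $x$ and $y$ are the indicator vectors of $U$ and $V\setminus U$, then $4x^\top Sy\le(x+y)^\top S(x+y)$. This means that
$$\mathrm{cut}_\mu(U)\le\mathrm{cut}_A(U)+\pi.\tag{5}$$
Summing over the edges of any $T\in\mathcal T(d)$ gives
$$C_A(T)\ge LB(\alpha,\mu):=WI^*_\mu-(n-1)\pi.\tag{6}$$

For monotone $\mu$ this is the bound of [9], up to a factor 2 that comes from counting ordered pairs. Monotonicity serves only to evaluate $WI^*_\mu$. By Theorem 2, exact evaluation is NP-hard without it. By Theorem 4, we may instead use $WI_\mu(T')/(1+\varepsilon)$, where $T'$ is the tree from Listing 1. This keeps the bound valid and lowers its main term by a factor of at most $1+\varepsilon$.

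The next theorem shows how much the monotonicity constraint can cost.

**Theorem 5.** *For every $k\ge8$ there are a generating sequence of length $2k+1$ and a rank-one flow matrix with the following properties. The optimal cost is positive and equals $LB(\alpha,\mu)$ for some admissible pair, but $LB(\alpha,\mu)\le0$ for every admissible pair with monotone $\mu$.*

*Proof.* Take one vertex $o$ of degree $k$, together with $k$ vertices of degree 2 and $k$ pendent vertices. Let $A=\nu\nu^\top$, where $\nu$ is the indicator vector of the vertices of degree 2. The optimal cost is positive and equals $LB(0,\nu)$.

Let $(\alpha,\mu)$ be admissible with monotone $\mu$. If $d_v=2$, then $\mu_v\le\mu_o$ and $\mu_v+\mu_o\le\mu(V)$. So, by (5),
$$\mathrm{cut}_\mu(\{v\})\le\mathrm{cut}_\mu(\{o\})\le\pi.$$
A uniformly random set $U$ of pendent vertices has $\mathrm{cut}_A(U)=0$. It separates each pair containing a pendent vertex with probability $1/2$. Hence
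$$\pi\ge\mathbb E\,\mathrm{cut}_\mu(U)\ge\frac14\sum_{w:\,d_w=1}\mathrm{cut}_\mu(\{w\}).$$

Consider a spider with centre $o$ and $k$ legs of length two. A leg $o,v,w$ contributes at most $\mathrm{cut}_\mu(\{v\})+2\,\mathrm{cut}_\mu(\{w\})$ to $WI_\mu$. Therefore $WI^*_\mu\le(k+8)\pi\le(n-1)\pi$. ∎

**Note 3.** The first heuristic of [9] applies the Huffman algorithm to the leading eigenvector of $A$, which here is proportional to $\nu$. The algorithm attaches $k-1$ pendent vertices to $o$, so the vertices of degree 2 form one path, of cost $(k^3-k)/6$. The spider costs $k(k-1)$. Thus this heuristic can lose a factor linear in $n$ even on rank-one flows.

Without the constraint, the bound has guaranteed quality whenever $\alpha=0$ is admissible. This includes the symmetrized gravity flows $A=xy^\top+yx^\top$ with $x,y\ge0$.

**Theorem 6.** *Let the flow matrix $A$ have exactly one positive eigenvalue, and put $\mu:=A\mathbf 1/\sqrt{\mathbf 1^\top A\mathbf 1}$. For every generating sequence $d$, the pair $(0,\mu)$ is admissible and*
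$$LB(0,\mu)\le\min_{T\in\mathcal T(d)}C_A(T)\le2\,LB(0,\mu).$$
*Listing 1 applied to the row sums of $A$ returns a tree of cost at most $2(1+\varepsilon)$ times the optimum.*

*Proof.* Put $r:=A\mathbf 1$, so that $r(V)=\mathbf 1^\top A\mathbf 1>0$. For any $x$, the vector $x':=x-(r^\top x/r(V))\mathbf 1$ satisfies $\mathbf 1^\top Ax'=0$. If $x'^\top Ax'>0$, then $A$ is positive definite on a plane, which is impossible. Hence
$$x^\top Ax-(\mu^\top x)^2=x'^\top Ax'\le0,$$
and the pair is admissible. Moreover $S\mathbf 1=0$, so $\pi=0$. For every $U$,
$$\mathrm{cut}_A(U)\le\min\bigl(r(U),r(V\setminus U)\bigr)\le\frac{2r(U)\,r(V\setminus U)}{r(V)}=2\,\mathrm{cut}_\mu(U).$$
Together with (5) this gives $WI_\mu(T)\le C_A(T)\le2WI_\mu(T)$ for every tree. Both claims follow, the second by Theorem 4. ∎

## 7 Conclusion

The exact solvability of the rank-one connecting tree problem is due to monotonicity, not to rank. For arbitrary weights the problem is strongly NP-hard, and two distinct internal degrees already make it NP-hard. It nevertheless has a polynomial-time approximation scheme. As a result, the lower bound (6) can be used with any admissible weights. The search for the best admissible pair is not addressed here.

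The reduction of Theorem 2 uses unbounded degrees, and that of Theorem 3 uses exponentially large weights. We do not know whether the problem stays NP-hard when degrees are bounded and weights are polynomial at the same time. Listing 1 is not practical, and it is open whether the exponent of $n$ can be made independent of $\varepsilon$. It is also open whether an approximation scheme exists for every fixed rank.

## Appendix. Hardness for two internal degrees

Here we complete the proof of Theorem 3. Let the two degrees be $c+1$ and $c+a+1$ with fixed $c,a\ge1$, and put $b:=\lceil a/c\rceil$.

We reduce from exact cover by 3-sets, which is NP-complete [3, 14]. Its input consists of triples $B_i\subset\{1,\dots,N\}$, where $3\mid N$. Append at least one empty set, so that the number $m$ of sets is a power of $c+a$ and $B_m=\emptyset$.

For a map $t\mapsto i(t)$ from elements to set indices, put $n_i:=|\{t:i(t)\le i\}|$. An exact cover exists if and only if some map satisfies
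$$t\in B_{i(t)}\ \text{ for all }t,\qquad 3\mid n_i\ \text{ for all }i<m.\tag{7}$$
Indeed, these conditions say that each triple is chosen by all of its elements or by none.

### A.1 Construction

The root is pendent. Below it we place the layers of a complete $(c+a)$-ary tree, one of which consists of the $m$ hubs. These layers continue until each hub has $Z$ descendants in the next layer $L_N$, where $Z$ is the least power of $c+a$ with $Z\ge cbN$. Thus $|L_N|=mZ$.

For $t=N,\dots,1$, layer $L_t$ contains $q_t:=\lceil|L_t|/c\rceil$ internal vertices. One of them is *special* and has $c+a$ children. The other $q_t-1$ are *ordinary* and have $c$ children each. The remaining vertices of $L_t$, and all vertices of $L_0$, are pendent. So $|L_{t-1}|=cq_t+a$, and $n$ is polynomial in $m$ and $N$.

Take $z_i$ from Lemma 1, and put
$$\lambda_i:=z_{i+1}-z_i\ge1,\qquad \Gamma:=2N\sum_{i<m}\lambda_i+5,\qquad k_i:=\lceil iZ/c\rceil.$$
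Let $\chi_t(i)$ be 0 if $t\in B_i$ and 1 otherwise. Let $\psi(l)$ be 0 if $3\mid l$ and 1 otherwise. Since $k_{i+1}-k_i\ge bN$, we may define
$$\Delta_t(k_i+bl):=\frac{\chi_t(i)-\chi_t(i+1)}{\lambda_i}+\psi(l+1)-\psi(l)\qquad(1\le i<m,\ 0\le l<N),$$
and $\Delta_t(k):=0$ for all other $k$. Note that $|\Delta_t(k)|\le2$.

Going upwards, we define the weights in $L_t$ together with a sequence $x_t(1),\dots,x_t(|L_t|)$ whose consecutive terms increase by at least $\Gamma$. Its partial sums are denoted by $X_t(j)$. The vertices of $L_0$ have weights $x_0(j):=j\Gamma$.

For $t\ge1$, the special vertex gets an integer weight $\beta_t$ exceeding $n$ times the total weight of the lower layers. For $1\le k\le q_t$ put
$$r_t(k):=\beta_t+X_{t-1}(ck+a)-X_{t-1}(ck)-\Delta_t(k),$$
$$p_t(k):=r_t(k)+X_{t-1}(ck)-X_{t-1}(ck-c).$$
The $k$-th ordinary vertex, $k<q_t$, has weight $r_t(k)$. The sequence $x_t$ is given by
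$$x_t\bigl(c(k-1)+1+j\bigr):=p_t(k)+j\Gamma,\qquad 0\le j<c,$$
for indices up to $|L_t|$. Its terms with $j>0$ are the weights of the pendent vertices of $L_t$.

By the induction hypothesis,
$$r_t(k+1)-r_t(k)\ge ac\Gamma-4\ge\Gamma-4,\qquad p_t(k+1)-p_t(k)\ge(a+c)c\Gamma-4\ge c\Gamma.$$
So $x_t$ has the required gaps. All weights in $L_t$ are at least $\beta_t$, so this layer is dominant.

Each layer between $L_N$ and the hubs gets a common weight that makes it dominant. These layers add the same constant to the weight of every bin. All weights have polynomial length, and they become integers after multiplication by $\prod_i\lambda_i$.

### A.2 Initial sets

Call a set $U\subset L_t$ of size $j$ *initial* if two conditions hold.

- Its pendent vertices are exactly those whose weights occur among $x_t(1),\dots,x_t(j)$.
- For $t\ge1$, its $k=\lceil j/c\rceil$ internal vertices are either the first $k$ ordinary vertices, or the special vertex and the first $k-1$ ordinary ones.

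In a layered tree, put $\delta(U):=\sum_{v\in U}s(v)-X_t(|U|)$.

**Lemma 7.** *Let $U\subset L_t$, $1\le t\le N$, contain $k$ internal vertices, and let $U'$ be the set of their children. Put $\zeta=1$ if $U$ contains the special vertex and $\zeta=0$ otherwise. Then*
$$\delta(U)=\delta(U')+\zeta\Delta_t(k)+\xi(U),$$
*where $\xi(U)=0$ if $U$ is initial and $\xi(U)\ge\Gamma-4$ otherwise. For $U\subset L_0$, the number $\delta(U)$ itself has these two properties.*

*Proof.* The statement about $L_0$ is clear. For $t\ge1$ we have $|U'|=ck+\zeta a$. The definitions of $r_t$ and $p_t$ give, for both values of $\zeta$,
$$\zeta\beta_t+\sum_{j\le k-\zeta}r_t(j)+X_{t-1}(ck+\zeta a)=\sum_{j\le k}p_t(j)+\zeta\Delta_t(k).$$
Hence, with $U_{\rm ord}$ and $U_{\rm pen}$ the ordinary and pendent vertices of $U$,
$$\xi(U)=\Bigl[\mu(U_{\rm ord})-\sum_{j\le k-\zeta}r_t(j)\Bigr]+\Bigl[\sum_{j\le k}p_t(j)+\mu(U_{\rm pen})-X_t(|U|)\Bigr].$$
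The first bracket is zero if $U_{\rm ord}$ consists of the first $k-\zeta$ ordinary vertices, and is at least $\Gamma-4$ otherwise. The second compares $|U|$ distinct terms of $x_t$ with the first $|U|$ terms. It is zero if they coincide and is at least $\Gamma$ otherwise. Both brackets vanish exactly when $U$ is initial. ∎

### A.3 Correctness

In a layered tree, let $U_t^i$ be the set of vertices of $L_t$ in bins $1,\dots,i$. Then $|U_N^i|=iZ$, and $U^i_{t-1}$ is the set of children of $U^i_t$. The sum $\sigma_1+\dots+\sigma_i$ equals $\delta(U_N^i)$ plus a known constant. Summation by parts gives
$$\sum_iz_i\sigma_i=J_0-\Phi,\qquad\Phi:=\sum_{i<m}\lambda_i\,\delta(U^i_N),$$
with a computable $J_0$. We claim that some layered tree has $\Phi\le-N$ if and only if an exact cover exists.

If some $U^i_t$ with $i<m$ is not initial, Lemma 7 gives $\Phi\ge\Gamma-4-2N\sum_i\lambda_i>0$.

Suppose that all these sets are initial, and let $i(t)$ be the bin of the special vertex of $L_t$. Since $\lceil(ck+\zeta a)/c\rceil=k+\zeta b$, the number of internal vertices in $U^i_t$, $t\ge1$, is
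$$k_i+b\,|\{t'>t:i(t')\le i\}|.\tag{8}$$
Apply Lemma 7 from $L_N$ downwards. The terms containing $\psi$ telescope, and we obtain
$$\delta(U_N^i)=\sum_{t:\,i(t)\le i}\frac{\chi_t(i)-\chi_t(i+1)}{\lambda_i}+\psi(n_i).$$
Multiply by $\lambda_i$ and sum over $i<m$. Now the terms containing $\chi_t$ telescope. Since $\chi_t(m)=1$,
$$\Phi=-N+\sum_t\chi_t(i(t))+\sum_{i<m}\lambda_i\psi(n_i).$$
Thus $\Phi\le-N$ if and only if the map $i(\cdot)$ satisfies (7).

It remains to show that every map $i(\cdot)$ arises from a layered tree whose sets $U^i_t$ are all initial. Going downwards from $|U_N^i|=iZ$, define $U_t^i$ as the initial set of the required size that contains the special vertex exactly when $i(t)\le i$. For $t=0$ there is only one initial set of each size.

The numbers (8) increase strictly with $i$ and equal $q_t$ for $i=m$. So these sets exist, are nested in $i$, and satisfy $U_t^m=L_t$. The vertices of $U^i_t\setminus U^{i-1}_t$, where $U^0_t:=\emptyset$, need exactly $|U^i_{t-1}\setminus U^{i-1}_{t-1}|$ children. Hence these differences can be assembled into bin $i$. This proves the claim.

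Finally, multiply the weights and $J_0+N$ by $\prod_i\lambda_i$ and apply Lemma 1. Every internal vertex of the resulting instance has degree $c+1$ or $c+a+1$, and Theorem 3 follows. ∎
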